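# Tight Asymptotic Rates for Constant-Stepsize EC-LSVRG with Hard Thresholds on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Workers in distributed training can save communication by sending only the coordinates that exceed a fixed threshold and carrying the rest over to later rounds. For the variance-reduced version of this scheme, EC-LSVRG, Danilova and Gorbunov (2022) proved the rate $\widetilde{\mathcal O}(1/K^2)$ after $K$ iterations on smooth, convex, quasi strongly convex problems. We determine how far this rate can be improved. Suppose that the Hessian is Lipschitz near the solution, and that no entry of a local gradient at the solution is zero or divides the threshold. Then the averaged iterate of the unchanged method converges at the rate $\mathcal O(\ln^2K/K^3)$. For three or more workers we give a matching lower bound, valid for every constant stepsize $\gamma\le 1/(4L)$, where $L$ is the smoothness constant, and for all nonrandom averaging weights. In the same sense, the tight rate is $\ln^4K/K^4$ with full gradients, and the exponent 2 is tight without the Hessian condition. Finally, if those gradient entries are nonzero, a change to the server alone gives linear convergence for a small enough constant stepsize.

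## 1 Introduction

Sparsification reduces the cost of exchanging gradients, and *error compensation* [1, 2] keeps the resulting methods convergent: each worker stores what it has not sent and adds it to its next gradient. One of the simplest sparsifiers is the hard threshold [3], which sends a coordinate once its magnitude reaches a level $\lambda$. Sahu et al. [4] analyzed it as an *absolute compressor*, that is, an operator whose error is bounded by a constant $\Delta$.

Danilova and Gorbunov [5] extended that analysis to arbitrary sampling and to EC-LSVRG [6], the error-compensated version of loopless SVRG [7, 8]. With variance reduction, the only polynomially decaying term in their bound is

$$\widetilde{\mathcal O}\left(\frac{L\Delta^2}{\mu^2K^2}\right),\tag{1}$$

where $L$ and $\mu$ are the smoothness and quasi strong convexity constants [5, Theorem 4.2]. It comes from an error floor of order $L\gamma^2\Delta^2$ at stepsize $\gamma$.

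To our knowledge, (1) is still the best bound for this method, and no matching lower bound is known. Absolute compressors have also been analyzed with momentum on nonconvex problems [9, Appendix H] and with acceleration on convex ones [10, Appendix E]. Hessian-aided error compensation [11] reaches distance $\mathcal O(\gamma\Delta)$ from the solution, which is again a floor of order $\gamma^2$. These analyses use only the size of the compression error. The linear rates in [6, 12] and the tight analysis in [13] concern contractive compressors, and a fixed threshold is not contractive.

We use a property of the hard threshold that the constant $\Delta$ does not capture. On heterogeneous data, variance reduction makes each worker's gradient nearly a *nonzero constant*. A hard threshold with such an input transmits periodically, and periodic errors can be averaged out or predicted.

### 1.1 Main Contributions

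⋄ **A $1/K^3$ rate for the unchanged method.** We add two conditions to the setting of [5]: non-resonant heterogeneity (Assumption 2.1) and a regular Hessian at the solution (Assumption 3.1). The leading term for tail-averaged EC-LSVRG is then

$$\mathcal O\left(\frac{\mathcal LL\Delta^2\ln^2K}{n\mu^3K^3}\right),\tag{2}$$

where $\mathcal L$ is the expected smoothness constant and $n$ is the number of workers. With full gradients the rate is $\mathcal O(\ln^4K/K^4)$.

⋄ **Matching lower bounds.** For $n\ge3$ and $4\mu\le L\le\mathcal L$, we construct one problem on which (2) is tight up to an absolute constant for all large $K$. The bound holds for all constant stepsizes $\gamma\le1/(4L)$ and all nonrandom averaging weights. A second problem shows that $\ln^4K/K^4$ is tight with full gradients. A third shows that (1) is tight, up to logarithms, without Assumption 3.1.

⋄ **Linear convergence with a fixed threshold.** We let the server predict the workers' errors from their past messages. If the local gradients at the solution have no zero entries, the method converges linearly for a small enough constant stepsize. The workers are unchanged, and no Hessian condition is needed.

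### 1.2 Preliminaries

**Problem.** We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. Worker $i$ holds a finite sum $f_i$ of $m$ differentiable functions. Following [14], we write $f_i=\mathbb E[f_{\xi_i}]$, where $\xi_i$ describes the sampling. We let $\xi_i$ take finitely many values, which covers uniform, importance and mini-batch sampling. By *full gradients* we mean the case $f_{\xi_i}=f_i$. The following conditions are those of [5] with $\mu>0$.

**Assumption 1.1.** *The function $f$ is convex and $L$-smooth with minimizer $x^*$. For some $\mu,\mathcal L>0$ and all $x$ and $i$,*

$$f(x^*)\ge f(x)+\langle\nabla f(x),x^*-x\rangle+\tfrac\mu2\|x-x^*\|^2,\tag{3}$$

$$\mathbb E\|\nabla f_{\xi_i}(x)-\nabla f_{\xi_i}(x^*)\|^2\le2\mathcal L\big(f_i(x)-f_i(x^*)-\langle\nabla f_i(x^*),x-x^*\rangle\big).\tag{4}$$

We write $f^*=f(x^*)$, $R_0=\|x^0-x^*\|$ and $b_i=\nabla f_i(x^*)$, and denote the entries of $b_i$ by $b_{ij}$. Let $\Lambda$ be any constant such that $\|\nabla f_{\xi_i}(x)-\nabla f_{\xi_i}(x^*)\|\le\Lambda\|x-x^*\|$ almost surely. By (4), one valid choice of $\Lambda^2$ is $n\mathcal LL$ divided by the smallest sampling probability. For uniform sampling of smooth summands, one can take their largest smoothness constant.

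**Compression.** The hard threshold $\mathcal C$ keeps the coordinates of magnitude at least $\lambda>0$ and sets the others to zero. Its error is at most $\Delta=\lambda\sqrt d$. Our error vectors are those of [5] divided by $\gamma$, and $g^k,e^k,v^k$ denote averages over the workers.

> **Algorithm 1** (EC-LSVRG with a hard threshold). Set $w^0=x^0$ and $e_i^0=0$. For $k=0,1,\dots$:
>
> 1. Each worker independently draws $\xi_i^k$ and forms $g_i^k=\nabla f_{\xi_i^k}(x^k)-\nabla f_{\xi_i^k}(w^k)+\nabla f_i(w^k)$.
> 2. It sends $v_i^k=\mathcal C(e_i^k+g_i^k)$ and stores $e_i^{k+1}=e_i^k+g_i^k-v_i^k$.
> 3. The server sets $x^{k+1}=x^k-\gamma v^k$.
> 4. With probability $p$, set $w^{k+1}=x^k$. Otherwise set $w^{k+1}=w^k$.

**Outputs.** We consider the tail average, for even $K$, and the weighted average of [5]:

$$\widehat x^K=\frac2K\sum_{k=K/2}^{K-1}x^k,\qquad \overline x^K=\frac{\sum_{k=0}^K(1-\gamma\mu/2)^{-k}x^k}{\sum_{k=0}^K(1-\gamma\mu/2)^{-k}}.$$

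We also set $\gamma_0=\min\{(16L+32\mathcal L/n)^{-1},\ p/(2\mu)\}$.

**Paper organization.** Section 2 establishes the periodicity property. Sections 3 and 4 give the upper and lower bounds for Algorithm 1, and Section 5 treats the modified server. All proofs are in the appendices.

## 2 Hard Thresholds and Periodicity

A coordinate with constant input $b\ne0$ is sent once every $\lceil\lambda/|b|\rceil$ rounds. The next condition makes this period stable under small perturbations.

**Assumption 2.1** (Non-Resonant Heterogeneity). *For all $i$ and $j$, we have $b_{ij}\ne0$ and $\lambda/b_{ij}\notin\mathbb Z$.*

We define the periods and the margin by

$$P_{ij}=\lceil\lambda/|b_{ij}|\rceil,\qquad P=\max_{i,j}P_{ij},\qquad\theta=\min_{i,j}\operatorname{dist}(\lambda,b_{ij}\mathbb Z).$$

If all $b_{ij}$ are nonzero, the assumption excludes only countably many thresholds. For $n\ge2$ it is also generic in the data. Adding linear terms $\langle c_i,x\rangle$ with $\sum_ic_i=0$ to the $f_i$ leaves $f$ unchanged, and almost every such choice satisfies the assumption.

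Now consider one coordinate of one worker:

$$e^0=0,\qquad v^k=\mathcal C(e^k+g^k),\qquad e^{k+1}=e^k+g^k-v^k.\tag{5}$$

**Proposition 2.2.** *Let $b\ne0$ and $P=\lceil\lambda/|b|\rceil$, and suppose that $\theta=\operatorname{dist}(\lambda,b\mathbb Z)>0$. For any real inputs in (5) and any $k\ge2P$, put $\delta=\sum_{l=k-2P}^{k+P-1}|g^l-b|$. Then*

$$\left|\frac1P\sum_{l=k}^{k+P-1}e^l-\frac{(P-1)b}2\right|\le\frac{2\lambda}\theta\,\delta.\tag{6}$$

*If $\delta<\theta$, exactly one of the rounds $k,\dots,k+P-1$ has a transmission.*

The period average in (6) does not depend on the phase of the cycle. We therefore never need to track the phases, which are random and depend on the whole run.

## 3 Hard Thresholds and Averaging

Averaging removes an oscillation only if the gradient is nearly linear across it.

**Assumption 3.1** (Regular Hessian). *There are a symmetric matrix $H$ and a constant $M\ge0$ such that $\|\nabla f(x)-H(x-x^*)\|\le\frac M2\|x-x^*\|^2$ for all $x$.*

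For smooth $f$, this holds whenever $\nabla^2f$ is Lipschitz near $x^*$. An example is regularized logistic regression, the test problem of [5].

In this section, $C$ denotes constants bounded by a polynomial in $L,1/\mu,\mathcal L,\Lambda,M,P,\lambda/\theta,\Delta,R_0$. They do not depend on $\gamma$ or $K$.

**Theorem 3.2.** *Let Assumptions 1.1, 2.1 and 3.1 hold. Let $K$ be even and*

$$\frac2{\mu K}\le\gamma\le\gamma_1:=\min\left\{\gamma_0,\ \frac1{\mu P},\ \frac\mu{1600\Lambda^2}\right\}.$$

*Then Algorithm 1 satisfies*

$$\mathbb Ef(\widehat x^K)-f^*\le3168\,\frac{\mathcal LL\gamma^2\Delta^2}{n\mu K}+C\big(\gamma^4+\exp(-\gamma\mu K/8)\big),\tag{7}$$

$$\mathbb Ef(\overline x^K)-f^*\le C\big(\gamma^3+\exp(-\gamma\mu K/8)\big).\tag{8}$$

*With full gradients, the first term of (7) can be omitted.*

**Corollary 3.3.** *Let Assumptions 1.1, 2.1 and 3.1 hold. Let $K$ be even and so large that $\gamma=32\ln K/(\mu K)\le\gamma_1$. With this stepsize,*

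$$\mathbb Ef(\widehat x^K)-f^*\le c_0\,\frac{\mathcal LL\Delta^2\ln^2K}{n\mu^3K^3}+C\,\frac{\ln^4K}{K^4},\qquad\mathbb Ef(\overline x^K)-f^*\le C\,\frac{\ln^3K}{K^3}.$$

*Here $c_0$ is an absolute constant, which can be replaced by zero with full gradients. Moreover, with probability at least $1-C\ln^4K/K^3$, every worker $i$ sends every coordinate $j$ exactly once per $P_{ij}$ rounds throughout the second half of the run.*

Up to logarithms, the new leading term is (1) multiplied by $\mathcal L/(n\mu K)$. It gains one power of $K$ and a linear speedup in $n$. The threshold remains active: in the periodic regime, worker $i$ sends $\sum_j1/P_{ij}\le\|b_i\|_1/\lambda$ coordinates per round on average. The gain is asymptotic, since $P$ and $\lambda/\theta$ may be large when there are many workers and coordinates.

Some heterogeneity is necessary for such a bound. Take $n=d=1$, $f(x)=\frac\mu2x^2$ and $x^0=\lambda/(2\mu K)$. Nothing is sent in $K$ rounds, and the error stays at $\Delta^2/(8\mu K^2)$. We do not know whether the condition $\lambda/b_{ij}\notin\mathbb Z$ is necessary.

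The proof combines Proposition 2.2 with the fourth-moment analysis of iterate averaging [15, 16] and the telescoping correction used for Markovian noise [17]. Averaging has a similar effect on the cyclic errors of random reshuffling [18].

## 4 Lower Bounds

Each problem below is fixed before the horizon and the stepsize are chosen. The range of stepsizes contains all those allowed in [5, Theorem 4.2] and in Theorem 3.2.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $n\ge3$, $0<4\mu\le L\le\mathcal L$ and $\lambda,R_0>0$. For each row of the table there is a $\mu$-strongly convex problem, with $\|x^0-x^*\|=R_0$, that satisfies Assumption 1.1 and Assumption 2.1 with $P=2$ and $\theta=\lambda/4$. On this problem, Algorithm 1 satisfies*

$$\mathbb Ef\Big(\sum_{k=0}^K\pi_kx^k\Big)-f^*\ge\min\left\{\frac{\mu R_0^2}{2K},\ c\,\mathcal E_K\right\}$$

*for all $K\ge4$, all $\gamma\in(0,\frac1{4L}]$, all $p\in(0,1]$ and all nonrandom weights $\pi_k\ge0$ with sum one.*

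| | Objective | Gradients | Dimension | $\mathcal E_K$ |
|---|---|---|---|---|
| (a) | quadratic | uniform sampling | $d\le\mathcal L/\mu+1$ | $\dfrac{\mathcal LL\Delta^2\ln^2K}{n\mu^3K^3}$ |
| (b) | Lipschitz Hessian | full | $d=3$ | $\dfrac{L^3\Delta^2\ln^4K}{\mu^4K^4}$ |
| (c) | Hessian jumps at $x^*$ | full | $d=3$ | $\dfrac{L\Delta^2\ln^2K}{\mu^2K^2}$ |

For large $K$ the minimum equals $c\,\mathcal E_K$. Row (a) then matches the leading term of Corollary 3.3 in every parameter, including the logarithm. Row (b) matches its dependence on $K$ with full gradients. Row (c) shows that (1) cannot be improved under the assumptions of [5] alone.

Row (a) shows that compression prevents LSVRG from removing all of the variance. The threshold makes the iterates oscillate with amplitude of order $\gamma\Delta$, so they cannot settle at the reference point $w^k$. The gradient estimator therefore keeps a variance of order $\mathcal LL\gamma^2\Delta^2/n$. Averaging turns this into an error of order $\mathcal LL\gamma^2\Delta^2/(n\mu K)$, and forgetting $x^0$ requires $\gamma$ of order at least $\ln K/(\mu K)$.

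The summands in (a) are smooth but need not be convex, which Assumption 1.1 permits. They can be made convex at the cost of a factor $(\mu/\mathcal L)^2$ in $\mathcal E_K$ (Appendix B.2), so the order $\ln^2K/K^3$ is tight for convex summands too. In (c), a jump in the Hessian converts an oscillation into a bias. This device was used for random reshuffling in [19].

## 5 Hard Thresholds and Error Prediction

Theorem 4.1 relies on the server update in step 3. We now show that the same workers can support a much faster rate. The server extrapolates from the last message, in the spirit of send-on-delta sampling with linear prediction [20].

In (5), let $\tau'<\tau$ be the last two rounds before $k$ with a transmission. Define

$$\widehat e^{\,k}=\operatorname{proj}_{[-\lambda,\lambda]}\left(\frac{k-1-\tau}{\tau-\tau'}\,v^\tau\right),$$

and set $\widehat e^{\,k}=0$ if there have been fewer than two transmissions.

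**Proposition 5.1.** *Let $J\ge1$ be an integer and $|b|\ge\lambda/J$. For any real inputs in (5) and any $k\ge6J$,*

$$|e^k-\widehat e^{\,k}|\le4\sum_{l=k-6J}^{k-1}|g^l-b|.$$

The server computes these predictions for all workers and coordinates. From now on $\widehat e^{\,k}\in\mathbb R^d$ denotes their average over the workers. We replace step 3 of Algorithm 1 by

$$x^{k+1}=x^k-\gamma\big(v^k+\widehat e^{\,k+1}-\widehat e^{\,k}\big).\tag{9}$$

**Theorem 5.2.** *Let Assumption 1.1 hold. For an integer $J\ge1$, put $d_J=\frac1n\#\{(i,j):|b_{ij}|<\lambda/J\}$. If $0<\gamma\le\min\{\gamma_0,(480J\sqrt{L\mathcal L})^{-1}\}$, then Algorithm 1 with the update (9) satisfies, for all $K\ge0$,*

$$\mathbb Ef(\overline x^K)-f^*\le\frac{32L}{\gamma\mu}\big(R_0^2+\gamma^2\Delta^2\big)\Big(1-\frac{\gamma\mu}2\Big)^{K+1}+192L\gamma^2\lambda^2d_J.$$

*If $d_J=0$, the same bound holds for the last iterate $x^K$.*

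The floor in [5] is of order $L\gamma^2\lambda^2d$. Here only the coordinates with a small local gradient contribute to it. If all $b_{ij}$ are nonzero, the choice $J=P$ removes the floor. With $p=1/m$, the method then reaches any accuracy in

$$\widetilde{\mathcal O}\left(m+\frac L\mu+\frac{\mathcal L}{n\mu}+\frac{P\sqrt{L\mathcal L}}\mu\right)$$

iterations. The linearly convergent methods of [6] use gradient shifts to cancel the vectors $b_i$. Our method relies on these vectors, because they force every coordinate to be reported regularly.

## A Missing Proofs from Sections 2 and 3

Throughout the appendices we use

$$\kappa=L/\mu,\qquad\varrho=1-\gamma\mu/2,\qquad q=1-\gamma\mu/8,\qquad y^k=x^k-x^*,\qquad\zeta^k=g^k-\nabla f(x^k),$$

$$F_k=\mathbb Ef(x^k)-f^*,\qquad W_k=\mathbb Ef(w^k)-f^*,\qquad G_k=F_k+W_k.$$

We write $\|X\|_{(r)}=(\mathbb E\|X\|^r)^{1/r}$, and $\mathbb E_k$ for the expectation given the rounds before $k$. Note that $\mathbb E_k\zeta^k=0$. Inequality (3) implies

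$$f(x)-f^*\le\|\nabla f(x)\|^2/(2\mu).\tag{10}$$

For Algorithm 1, the virtual iterates $\widetilde x^k=x^k-\gamma e^k$ of [2, 5] satisfy $\widetilde x^{k+1}=\widetilde x^k-\gamma g^k$ and $\|x^k-\widetilde x^k\|\le\gamma\Delta$. In the analysis, the run continues beyond round $K$.

### A.1 Proof of Proposition 2.2

By symmetry, assume $b>0$. Then $(P-1)b\le\lambda-\theta$ and $Pb\ge\lambda+\theta$. Since $|e^l|<\lambda$, the left side of (6) is at most $3\lambda/2$. This settles the case $\delta\ge\theta$.

Let $\delta<\theta$. Some round $\tau\in[k-2P,k-1]$ has a transmission, since otherwise $e^k\ge-\lambda+2Pb-\delta>\lambda$. Thus $e^{\tau+1}=0$.

Inside the window that defines $\delta$, a sum of at most $P-1$ consecutive inputs has magnitude less than $\lambda$, and a sum of $P$ consecutive inputs exceeds $\lambda$. The later transmissions in the window therefore occur exactly at $\tau+P,\tau+2P,\dots$

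For $l=k,\dots,k+P-1$, the error $e^l$ is the sum of the last $(l-1-\tau)\bmod P$ inputs. These remainders run through $0,\dots,P-1$. Hence the left side of (6) is at most $\delta$, which suffices because $\theta\le\lambda$. ∎

### A.2 Proof of Theorem 3.2

The symbol $\lesssim$ hides a constant $C$ of the kind defined in Section 3. Put $N=K/2$, so that $\gamma\mu N\ge1$.

**Step 1: decomposition of the error.** For each worker and coordinate, define

$$\overline e_{ij}=\frac{(P_{ij}-1)b_{ij}}2,\qquad r_{ij}^k=\frac1{P_{ij}}\sum_{l=0}^{P_{ij}-1}(e_{ij}^{k+l}-\overline e_{ij}),\qquad\phi_{ij}^k=\sum_{l=0}^{P_{ij}-1}\frac{P_{ij}-1-l}{P_{ij}}(e_{ij}^{k+l}-\overline e_{ij}).$$

Let $\overline e,r^k,\phi^k\in\mathbb R^d$ be the averages over $i$. Comparing coefficients gives

$$e^k-\overline e=r^k+\phi^k-\phi^{k+1},\qquad\|\phi^k\|\le P\Delta,\qquad\|r^k\|\le2\Delta.\tag{11}$$

For $k\ge2P$, Proposition 2.2 yields

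$$\|r^k\|\le\frac{2\lambda}\theta\sum_{l=k-2P}^{k+P-1}\frac1n\sum_{i=1}^n\|g_i^l-b_i\|.$$

Since $\gamma\mu P\le1$, we have $q^{2P}\ge3/4$. Using Lemma D.2 for $k\ge2P$ and (11) for $k<2P$, we obtain

$$\|r^k\|_{(2)}\lesssim\gamma+q^k\quad\text{for all }k\ge0.\tag{12}$$

The vectors $r^k$ and $\phi^k$ depend on future rounds, so we apply only the triangle inequality to them.

**Step 2: linearization.** A second-order expansion of (3) at $x^*$ gives $H\succeq\mu I$, and smoothness gives $H\preceq LI$. Put $\mathcal R^k=\nabla f(x^k)-Hy^k$. By Assumption 3.1 and Lemma D.2,

$$\|\mathcal R^k\|_{(2)}\le\tfrac M2\|y^k\|_{(4)}^2\lesssim\gamma^2+q^k.\tag{13}$$

Let $u^k=\widetilde x^k-x^*+\gamma\overline e$. Then

$$y^k=u^k+\gamma(r^k+\phi^k-\phi^{k+1}),\qquad u^{k+1}=u^k-\gamma(Hy^k+\mathcal R^k+\zeta^k).\tag{14}$$

Define $h^0=0$ and $h^{k+1}=(I-\gamma H)h^k-\gamma\zeta^k$, and set $z^k=u^k-h^k-\gamma^2H\phi^k$. Substituting in (14) gives

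$$z^{k+1}=(I-\gamma H)z^k-\gamma\big(\gamma^2H^2\phi^k+\gamma Hr^k+\mathcal R^k\big).$$

By (11)–(13), the $\|\cdot\|_{(2)}$-norm of the last bracket is $\lesssim\gamma^2+q^k$. We also have $\|z^0\|\lesssim1$, $\|I-\gamma H\|\le1-\gamma\mu$, and

$$\gamma\sum_{l<k}(1-\gamma\mu)^{k-1-l}(\gamma^2+q^l)\le\frac{\gamma^2}\mu+\frac{8q^k}{7\mu}.$$

Unrolling the recursion therefore gives

$$\|u^k-h^k\|_{(2)}\lesssim\gamma^2+q^k.\tag{15}$$

**Step 3: the sampling noise.** Put $S_k=2\kappa R_0^2\varrho^k+6\kappa\gamma^2\Delta^2$. Unrolling Lemma D.1 with $\|x^k-\widetilde x^k\|\le\gamma\Delta$ gives

$$T_k+\frac\gamma8\sum_{l<k}\varrho^{k-1-l}G_l\le S_k.$$

Summing the same lemma over $N\le k<2N$ gives

$$\frac\gamma8\sum_{k=N}^{2N-1}G_k\le S_N+3NL\gamma^3\Delta^2\le\tfrac32\gamma\mu NS_N.$$

The $\zeta^k$ are martingale differences with $\mathbb E\|\zeta^k\|^2\le4\mathcal LG_k/n$. With $\overline\zeta=\frac1N\sum_{k=N}^{2N-1}\zeta^k$, it follows that

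$$\|h^k\|_{(2)}^2\le\frac{32\gamma\mathcal LS_k}n,\qquad\Big\|\frac{h^N-h^{2N}}{\gamma N}\Big\|_{(2)}^2\le\frac{128\mu\mathcal LS_N}{nN},\qquad\|\overline\zeta\|_{(2)}^2\le\frac{48\mu\mathcal LS_N}{nN}.\tag{16}$$

**Step 4: the tail average.** Telescoping (14) and using Assumption 3.1, we get

$$\frac1N\sum_{k=N}^{2N-1}\nabla f(x^k)=\frac{u^N-u^{2N}}{\gamma N}-\overline\zeta,\qquad\Big\|\nabla f(\widehat x^K)-\frac1N\sum_{k=N}^{2N-1}\nabla f(x^k)\Big\|\le\frac MN\sum_{k=N}^{2N-1}\|y^k\|^2.$$

By (15), Lemma D.2 and $1/(\gamma N)\le\mu$,

$$\Big\|\nabla f(\widehat x^K)-\frac{h^N-h^{2N}}{\gamma N}+\overline\zeta\Big\|_{(2)}\lesssim\gamma^2+q^N.$$

Now (10) and (16) imply

$$\mathbb Ef(\widehat x^K)-f^*\le\frac3{2\mu}\cdot\frac{176\mu\mathcal LS_N}{nN}+C(\gamma^4+q^K).$$

Inserting $S_N$ and using $\varrho^N\le q^K\le\exp(-\gamma\mu K/8)$ proves (7). With full gradients, $\zeta^k=h^k=0$, so the first term disappears.

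**Step 5: the weighted average.** The normalized weights $\pi_k$ of $\overline x^K$ are increasing. They satisfy $\pi_k\le\gamma\mu\varrho^{K-k}$, because $\varrho^K\le1/2$. Hence $\sum_k\pi_kq^k\le3q^K$, and summation by parts gives

$$\Big\|\sum_{k=0}^K\pi_k(\phi^k-\phi^{k+1})\Big\|\le2\pi_KP\Delta\lesssim\gamma.$$

By (15) and (16), $\|u^k\|_{(2)}\lesssim\gamma^{3/2}+q^k$. Together with (12) and (14), this gives $\|\overline x^K-x^*\|_{(2)}\lesssim\gamma^{3/2}+q^K$. Smoothness now implies (8). ∎

### A.3 Proof of Corollary 3.3

The two rates follow by substitution, since $\exp(-\gamma\mu K/8)=K^{-4}$.

The condition $\gamma\mu P\le1$ implies $K/2\ge2P$. Consider the event that $\max_i\|g_i^l-b_i\|<\theta/(3P)$ for all $l\in[K/2-2P,K+P]$. By Lemma D.2, Markov's inequality for fourth moments and a union bound, it fails with probability $\lesssim K(\gamma^4+q^{2K})\lesssim\ln^4K/K^3$. On this event, the last claim of Proposition 2.2 applies to every worker, every coordinate and every $k\in[K/2,K]$. ∎

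## B Missing Proofs from Section 4

Put $\ell=L/4$, so that $\mu\le\ell$ and $\gamma\ell\le1/16$. Below, $c'$ denotes positive absolute constants.

### B.1 The Common Construction

Let $n_2=\lfloor n/3\rfloor$ and $n_1=n-n_2$. Set

$$\beta_i=\tfrac34\lambda\quad(i\le n_1),\qquad\beta_i=-\tfrac{3n_1}{4n_2}\lambda\le-\tfrac32\lambda\quad(i>n_1).$$

Then $\sum_i\beta_i=0$. These offsets force a coordinate to keep oscillating.

**Lemma B.1.** *Let $s^k$ be one coordinate of $x^k$, with $s^0=0$. Suppose that in this coordinate $g_i^k=\beta_i+\ell s^k+\eta_i^k$ with $|\eta_i^k|\le\lambda/32$. Then, for all $k$,*

$$\ell|s^k|\le5\lambda/32,\qquad|s^{k+1}-s^k|\ge\gamma\lambda/6.$$

*Proof.* Let $\eta^k$ be the average of the $\eta_i^k$. The virtual iterate satisfies $\widetilde s^{k+1}=(1-\gamma\ell)\widetilde s^k-\gamma(\gamma\ell e^k+\eta^k)$. By induction, $\ell|\widetilde s^k|\le3\lambda/32$. Thus $\ell|s^k|\le5\lambda/32$ and $|g_i^k-\beta_i|\le3\lambda/16$.

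Workers $i>n_1$ therefore transmit in every round. Workers $i\le n_1$ have inputs in $[\frac9{16}\lambda,\frac{15}{16}\lambda]$, so they transmit exactly in the odd rounds. Hence $e^k=0$ for even $k$, and $e^k\ge\frac23\cdot\frac9{16}\lambda=\frac38\lambda$ for odd $k$. Since $|g^k|\le3\lambda/16$, we get $|v^k|=|e^k-e^{k+1}+g^k|\ge3\lambda/16\ge\lambda/6$. ∎

All three problems have variables $x=(t,s,z)\in\mathbb R\times\mathbb R^D\times\mathbb R^D$, with $x^0=(R_0,0,0)$, $x^*=0$ and $f^*=0$. The objective is $\frac\mu2t^2$ plus a nonnegative function of $(s,z)$. The local functions are

$$f_i(x)=f(x)+\beta_i\Big(Bt+\sum_js_j+B\sum_jz_j\Big).$$

In each construction, every coordinate $u$ of $(t,z)$ has inputs of the form $B\beta_i+\mu'u^k+\eta_i^k$. Here $\mu'\in\{\mu,\ell\}$ and $|\eta_i^k|\le E$, for a constant $E\ge\mu R_0$ that does not depend on $\gamma$, $K$ or $B$.

Choose $B$ with $\frac34B\lambda\ge2\lambda+2E$. By induction, $\mu'|u^k|\le E$ and all workers send $u$ in every round. So $t$ and $z$ evolve without compression error. Assumption 2.1 holds with $P=2$ and $\theta=\lambda/4$.

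Write $x_\pi=(t_\pi,s_\pi,z_\pi)=\sum_k\pi_kx^k$. Put $Q=1-\gamma\mu\ge15/16$ and $\chi=\sum_k\pi_kQ^k$, so that $t_\pi=\chi R_0$. If $\chi\ge K^{-1/2}$, then $f(x_\pi)\ge\mu R_0^2/(2K)$ and the theorem holds. Otherwise $Q^K\le\chi<K^{-1/2}$. Since $-\ln Q\le\frac{16}{15}\gamma\mu$ and $K\ge4$, we may assume from now on that

$$\chi\le\frac12,\qquad\gamma\ge\frac{\ln K}{3\mu K}.\tag{17}$$

### B.2 Proof of Theorem 4.1(a)

**The problem.** Let $D=\lfloor\mathcal L/(2\mu)\rfloor\ge2$. Then $\mathcal L/3\le\mu D\le\mathcal L/2$ and $D\lambda^2\ge\Delta^2/3$. Set

$$f(x)=\tfrac\mu2t^2+\tfrac\ell2\|s\|^2+\tfrac\mu2\|z\|^2,\qquad a=\frac{D\lambda^2}{64\ell},\qquad\alpha=\frac\ell\lambda,\qquad\omega=\sqrt{\frac{\mu D}a}.$$

Worker $i$ has the $m=8D$ summands $f_i+\psi_\xi$, where

$$\psi_\xi(x)=a\cos(\alpha\overline s+\sigma\omega z_j+\varphi),\qquad\overline s=\frac1D\sum_{l=1}^Ds_l.$$

The index $\xi=(j,\sigma,\varphi)$ is uniform on $\{1,\dots,D\}\times\{\pm1\}\times\{0,\frac\pi2,\pi,\frac{3\pi}2\}$. Averaging over $\varphi$ gives $\mathbb E\psi_\xi=0$.

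To check (4), write the argument of the cosine as $\langle c_\xi,x\rangle+\varphi$. Then

$$a\|c_\xi\|^2=\frac\ell{64}+\mu D,\qquad a\,\mathbb E\langle c_\xi,x\rangle^2=\frac{\ell D}{64}\overline s^2+\mu\|z\|^2\le2f(x).$$

The left side of (4) is therefore

$$\|\nabla f(x)\|^2+\mathbb E\|\nabla\psi_\xi(x)-\nabla\psi_\xi(0)\|^2\le2\Big(\ell+\frac\ell{64}+\mu D\Big)f(x)\le2\mathcal Lf(x),$$

as required.

The estimator is $g_i^k=\nabla f_i(x^k)+\nabla\psi_{\xi_i^k}(x^k)-\nabla\psi_{\xi_i^k}(w^k)$. Its noise is at most $2a\omega$ in each $z$-coordinate and at most $2a\alpha/D=\lambda/32$ in each $s$-coordinate. Thus Appendix B.1 applies. All $s$-coordinates receive identical inputs, so they share a common value $s^k$.

**The variance does not vanish.** Let $\delta_k$ be the difference between the common $s$-values of $x^k$ and $w^k$. Let $\delta'_{k,j}$ be the difference between their $z_j$-coordinates. Lemma B.1 gives $|\alpha\delta_k|\le5/16$.

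For all real $A,A'$, we have $\mathbb E_\varphi(\sin(A+\varphi)-\sin(A'+\varphi))^2=1-\cos(A-A')$. Averaging over $\sigma$ and $j$ and using the independence of the workers, we find that the $z$-block $\zeta_z^k$ of the noise satisfies

$$\mathbb E_k\|\zeta_z^k\|^2=\frac{a^2\omega^2}{nD}\sum_{j=1}^D\big(1-\cos(\alpha\delta_k)\cos(\omega\delta'_{k,j})\big)\ge\frac{a^2\omega^2}n\big(1-\cos(\alpha\delta_k)\big)\ge\frac{\mu\ell D^2}{192n}\delta_k^2.$$

The last step uses $1-\cos u\ge u^2/3$ for $|u|\le1$.

Whether $w^{k+1}$ equals $w^k$ or $x^k$, we have $|\delta_k|+|\delta_{k+1}|\ge|s^{k+1}-s^k|\ge\gamma\lambda/6$. Thus $V_k=\mathbb E\|\zeta_z^k\|^2$ satisfies

$$V_k+V_{k+1}\ge V:=\frac{\mu\ell D^2\gamma^2\lambda^2}{192\cdot72\,n}\ge c'\,\frac{\mathcal LL\gamma^2\Delta^2}n.\tag{18}$$

**Averaging cannot remove it.** Since $z^0=0$ and $z^{k+1}=Qz^k-\gamma\zeta_z^k$,

$$z_\pi=-\gamma\sum_{k=0}^{K-1}A_k\zeta_z^k,\qquad A_k=\sum_{l=k+1}^K\pi_lQ^{l-1-k}.$$

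These nonrandom coefficients satisfy $A_0\le1$, $A_{k-1}\ge QA_k$ and $\gamma\mu\sum_{k=0}^{K-1}A_k=1-\chi$. By (17), $\gamma\mu\sum_{k=1}^{K-1}A_k\ge7/16$. Orthogonality of martingale differences and the Cauchy–Schwarz inequality give

$$\mathbb E\|z_\pi\|^2=\gamma^2\sum_{k=0}^{K-1}A_k^2V_k\ge\frac{\gamma^2}2\sum_{k=1}^{K-1}\big(A_{k-1}^2V_{k-1}+A_k^2V_k\big)\ge\frac{\gamma^2Q^2V}2\sum_{k=1}^{K-1}A_k^2\ge\frac V{12\mu^2K}.$$

Hence $\mathbb Ef(x_\pi)\ge V/(24\mu K)$. Inserting (17) and (18) proves (a). ∎

**Convex summands.** We have $\|\nabla^2\psi_\xi\|\le a\|c_\xi\|^2\le\mathcal L$. Replacing $\psi_\xi$ by $(\mu/\mathcal L)\psi_\xi$ therefore makes every summand convex. The proof is unchanged, except that $V$ is multiplied by $(\mu/\mathcal L)^2$.

### B.3 Proof of Theorem 4.1(b) and (c)

Take $D=m=1$, with $\nu=2$ for (b) and $\nu=1$ for (c). Define a convex function $\Psi\ge0$ by $\Psi(0)=0$ and

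$$\Psi'(u)=\frac\lambda{32}\cdot\frac{(\ell u_+/\lambda)^\nu}{1+(\ell u_+/\lambda)^\nu},\qquad u_+=\max\{u,0\}.$$

The derivative $\Psi'$ takes values in $[0,\lambda/32]$ and is $\ell/32$-Lipschitz. For $\nu=2$, the second derivative $\Psi''$ is also Lipschitz. Set

$$f(x)=\tfrac\mu2t^2+\tfrac\ell2(s^2+z^2)+\Psi(z+s)+\Psi(z-s).$$

This function is $\mu$-strongly convex and $L$-smooth, and (4) holds because $L\le\mathcal L$. Since $|\Psi'(z+s)-\Psi'(z-s)|\le\lambda/32$, Appendix B.1 applies.

Put $Z_k=-z^k$ and $\rho=1-2\gamma\ell\in[7/8,Q]$. Then $Z_k\ge0$ and

$$Z_{k+1}\ge(1-\gamma\ell)Z_k+\gamma\Psi'(|s^k|-Z_k)\ge\rho Z_k+\gamma\Psi'(|s^k|).$$

Lemma B.1 gives $\max\{|s^k|,|s^{k+1}|\}\ge\gamma\lambda/12$. Using $1-\rho^2\le4\gamma\ell$, we obtain

$$Z_{k+2}\ge\rho^2Z_k+\rho\gamma\Psi'(\gamma\lambda/12)\ge\rho^2Z_k+(1-\rho^2)Z_*,$$

where

$$Z_*=\frac{\Psi'(\gamma\lambda/12)}{5\ell}\ge\frac\lambda{320\ell}\Big(\frac{\gamma\ell}{12}\Big)^\nu.$$

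By induction, $Z_k\ge(1-\rho^{k-1})Z_*\ge(1-\frac87Q^k)Z_*$ for all $k\ge0$. Therefore $-z_\pi\ge(1-\frac87\chi)Z_*\ge\frac37Z_*$. By (17) and $\Delta^2=3\lambda^2$,

$$f(x_\pi)\ge\frac\ell2z_\pi^2\ge c'\,\frac{\Delta^2}L\Big(\frac{L\ln K}{\mu K}\Big)^{2\nu}.$$

This is (b) for $\nu=2$ and (c) for $\nu=1$. ∎

## C Missing Proofs from Section 5

### C.1 Proof of Proposition 5.1

Let $\delta=\sum_{l=k-6J}^{k-1}|g^l-b|$. If $\delta\ge\lambda/2$, the claim follows from $|e^k-\widehat e^{\,k}|\le2\lambda$.

Let $\delta<\lambda/2$. Each half of the window contains a transmission, since otherwise the error would change by at least $3J|b|-\delta>2\lambda$ over that half. So $\tau'$ and $\tau$ both lie in the window. With $a=k-1-\tau$ and $a'=\tau-\tau'$, we have

$$|e^k-ab|\le\delta,\qquad|v^\tau-a'b|\le\delta.$$

Since $|e^k|<\lambda\le|v^\tau|$, it follows that $a|b|\le3\lambda/2$ and $a'|b|\ge\lambda/2$. Thus $a/a'\le3$ and $|e^k-av^\tau/a'|\le4\delta$. Projecting onto $[-\lambda,\lambda]$ does not increase this distance. ∎

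### C.2 Proof of Theorem 5.2

By (9), the sequence $\widetilde x^k=x^k-\gamma(e^k-\widehat e^{\,k})$ satisfies $\widetilde x^{k+1}=\widetilde x^k-\gamma g^k$. Lemma D.1 gives

$$T_{k+1}\le\varrho T_k-\frac\gamma8G_k+3L\gamma^3\,\mathbb E\|e^k-\widehat e^{\,k}\|^2.\tag{19}$$

For $k<6J$, the last expectation is at most $4\Delta^2$. For $k\ge6J$, apply Proposition 5.1 to the entries with $|b_{ij}|\ge\lambda/J$, and the bound $2\lambda$ to the others. Jensen's inequality, the Cauchy–Schwarz inequality and (20) give

$$\mathbb E\|e^k-\widehat e^{\,k}\|^2\le4\lambda^2d_J+384J\mathcal L\sum_{l=k-6J}^{k-1}G_l.$$

By (4) and Jensen's inequality, $\|\nabla f(x)\|^2\le2\mathcal L(f(x)-f^*)$. Comparing with (10) gives $\mu\le\mathcal L$. Hence $\gamma\mu J\le1/480$ and $\varrho^{-6J}\le2$.

Multiply (19) by $\varrho^{-(k+1)}$ and sum over $k=0,\dots,K$. Each $G_l$ occurs in at most $6J$ of the error terms. Its total coefficient there is at most $\varrho^{-(l+1)}$ times

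$$3L\gamma^3\cdot384J\mathcal L\cdot12J\le\gamma/16.$$

The first $6J$ error terms contribute at most $144JL\gamma^3\Delta^2\le\kappa\gamma^2\Delta^2$. Therefore

$$\frac\gamma{16}\sum_{k=0}^K\varrho^{-(k+1)}G_k\le2\kappa(R_0^2+\gamma^2\Delta^2)+12L\gamma^3\lambda^2d_J\sum_{k=0}^K\varrho^{-(k+1)}.$$

Divide by the sum of the weights, which is at least $\varrho^{-(K+1)}$. Convexity of $f$ then gives the bound for $\overline x^K$. If $d_J=0$, keeping only the term $k=K$ on the left gives the bound for $x^K$. ∎

## D Auxiliary Results

The first lemma is a variant of the Lyapunov inequality in [5, Appendix A] that also controls the reference point.

**Lemma D.1.** *Let Assumption 1.1 hold and $\gamma\le\gamma_0$. Let each $x^k$ be determined by the rounds before $k$, and let $g_i^k$ and $w^k$ be generated as in Algorithm 1. Define $\widetilde x^0=x^0$ and $\widetilde x^{k+1}=\widetilde x^k-\gamma g^k$. Then*

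$$\mathbb E\|\zeta^k\|^2\le\frac{4\mathcal L}nG_k,\qquad\frac1n\sum_{i=1}^n\mathbb E\|g_i^k-b_i\|^2\le4\mathcal LG_k.\tag{20}$$

*Moreover, $T_k=\mathbb E\|\widetilde x^k-x^*\|^2+\frac\gamma{2p}W_k$ satisfies $T_0\le2\kappa R_0^2$ and*

$$T_{k+1}\le\varrho T_k-\frac\gamma8G_k+3L\gamma\,\mathbb E\|x^k-\widetilde x^k\|^2.$$

*Proof.* Put $U_i(x)=\nabla f_{\xi_i^k}(x)-\nabla f_{\xi_i^k}(x^*)$. By (4), $\frac1n\sum_i\mathbb E_k\|U_i(x)\|^2\le2\mathcal L(f(x)-f^*)$. We have

$$g_i^k-b_i=U_i(x^k)-\big(U_i(w^k)-\mathbb E_kU_i(w^k)\big).\tag{21}$$

Also, $\zeta^k$ is the average of the centered versions of $U_i(x^k)-U_i(w^k)$, which are conditionally independent. Bounding variances by second moments gives (20).

Next, expand $\|\widetilde x^{k+1}-x^*\|^2$. We use (3), the bound $\mu\le L$, and the three inequalities

$$\|y^k\|^2\ge\tfrac12\|\widetilde x^k-x^*\|^2-\|x^k-\widetilde x^k\|^2,\qquad\|\nabla f(x^k)\|^2\le2L(f(x^k)-f^*),$$

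$$2\langle\nabla f(x^k),x^k-\widetilde x^k\rangle\le f(x^k)-f^*+2L\|x^k-\widetilde x^k\|^2.$$

They give

$$\mathbb E\|\widetilde x^{k+1}-x^*\|^2\le\varrho\,\mathbb E\|\widetilde x^k-x^*\|^2-\gamma F_k+\gamma^2\Big(2L+\frac{4\mathcal L}n\Big)G_k+3L\gamma\,\mathbb E\|x^k-\widetilde x^k\|^2.$$

The coefficient of $G_k$ is at most $\gamma/8$. Since $W_{k+1}=(1-p)W_k+pF_k$ and $\gamma\mu\le p$,

$$\frac\gamma{2p}W_{k+1}\le\varrho\,\frac\gamma{2p}W_k-\frac\gamma4W_k+\frac\gamma2F_k.$$

Adding the last two displays proves the recursion. Finally, $T_0\le R_0^2+LR_0^2/(4\mu)\le2\kappa R_0^2$. ∎

**Lemma D.2.** *Let Assumption 1.1 hold and $\gamma\le\min\{\gamma_0,\mu/(1600\Lambda^2)\}$. Put $B_k=(1-\gamma\mu/4)^kR_0^2+8\kappa^2\gamma^2\Delta^2$, so that $\sqrt{B_k}\le q^kR_0+3\kappa\gamma\Delta$. Then Algorithm 1 satisfies*

$$\|y^k\|_{(4)}\le2\sqrt{B_k},\qquad\Big\|\max_i\|g_i^k-b_i\|\Big\|_{(4)}\le8\Lambda\sqrt{B_k}.$$

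*Proof.* For any vectors $X$ and $Z$,

$$\|X+Z\|^4\le\|X\|^4+4\|X\|^2\langle X,Z\rangle+8\|X\|^2\|Z\|^2+3\|Z\|^4.$$

If $\mathbb E[Z\mid X]=0$, the Cauchy–Schwarz inequality therefore gives

$$\|X+Z\|_{(4)}^2\le\|X\|_{(4)}^2+4\|Z\|_{(4)}^2.\tag{22}$$

We prove by induction that $\|\widetilde x^k-x^*\|_{(4)}\le\sqrt{B_k}$ and $\|w^k-x^*\|_{(4)}\le3\sqrt{B_k}$. These two bounds imply the lemma, by $\gamma\Delta\le\sqrt{B_k}$ and (21). Both hold for $k=0$. Assume that they hold for $k$.

By (3) and $\gamma\le1/L$, we have $\|x-x^*-\gamma\nabla f(x)\|\le\varrho\|x-x^*\|$ for every $x$. Hence $X=\widetilde x^k-x^*-\gamma\nabla f(x^k)$ satisfies

$$\|X\|_{(4)}^2\le\big(\varrho\sqrt{B_k}+\gamma^2L\Delta\big)^2\le\varrho B_k+\frac{2\gamma^3L^2\Delta^2}\mu.$$

Also $\|\zeta^k\|\le2\Lambda(\|y^k\|+\|w^k-x^*\|)$, so $\|\zeta^k\|_{(4)}\le10\Lambda\sqrt{B_k}$. Applying (22) with $Z=-\gamma\zeta^k$ gives

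$$\|\widetilde x^{k+1}-x^*\|_{(4)}^2\le(\varrho+400\gamma^2\Lambda^2)B_k+\frac{2\gamma^3L^2\Delta^2}\mu\le\Big(1-\frac{\gamma\mu}4\Big)B_k+\frac{2\gamma^3L^2\Delta^2}\mu=B_{k+1}.$$

Finally, since $\gamma\mu\le p$,

$$\mathbb E\|w^{k+1}-x^*\|^4\le\big(81(1-p)+16p\big)B_k^2\le81\Big(1-\frac{\gamma\mu}4\Big)^2B_k^2\le81B_{k+1}^2.$$

This completes the induction. ∎
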